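# Rennala NSGD Revisited: A Short Proof of the Oracle and Wall-Clock Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Sokolov, Tyurin, and Richtárik (2026) proved a high-probability convergence theorem for minibatch SGD in an arbitrary norm, and deduced a wall-clock bound for its parallel version, Rennala NSGD. We give a short, self-contained proof of both theorems. The assumptions, stepsize, and iteration count are unchanged, and a smaller minibatch suffices. The original argument renorms the dual space, builds a smooth potential by Fenchel duality, and invokes a martingale tail inequality. We need none of these tools. Regularity of the dual space serves only to bound the *mean* of the minibatch error, and fluctuations around the mean are controlled by an induction that works in every norm. One completed square then gives convergence, and a count of finished computations gives the running time.

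## 1 Introduction

**High-probability guarantees in general norms.** Sign, greedy-coordinate, and orthogonalized gradient steps are all steepest-descent steps for suitable norms. Sokolov et al. (2026) analyze them together, assuming that the noise is light-tailed in the dual norm. In their main theorem, the minibatch size has order $\sigma^2(\kappa+\log(T/\delta))/\varepsilon$, where $\kappa$ is a regularity constant of the dual space.

**Where the difficulty lies.** In this formula, $\kappa$ and the logarithm are added, not multiplied. Regularity provides a smooth norm close to the dual norm, but passing to that norm can inflate the noise by a factor as large as $\sqrt\kappa$. The existing proof therefore uses a second smooth norm, of bounded distortion, and a potential that is both smooth and Lipschitz for it.

**Our approach: separate the mean from the fluctuations.** No single function has to be both smooth and Lipschitz. Smoothness is needed only for the mean, where a factor $\sqrt\kappa$ is affordable. The Lipschitz property is needed only for the fluctuations, and the dual norm already has it.

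**Problem setup.** We minimize a differentiable function $f$ on a finite-dimensional normed space $(E,\|\cdot\|)$ with dual $(E^*,\|\cdot\|_*)$. Given $\varepsilon>0$ and $\delta\in(0,1)$, we want some iterate to satisfy $\|\nabla f(x^k)\|_*^2\le\varepsilon$ with probability at least $1-\delta$. We ask:

> *Can the guarantees for this problem, with their explicit constants, be derived directly from the definitions?*

**Our contributions.**

**(i) An elementary proof of the convergence theorem.** Appendices A.1 and A.2 contain the whole argument. They use the inequalities of Jensen and Markov and no concentration theorem.

**(ii) A two-paragraph proof of the wall-clock theorem.** It appears in Appendix A.3.

**(iii) Stronger conclusions.** We bound the average squared gradient norm, and not only its minimum. An optional extra step removes the logarithm from the leading term of the complexity (Proposition 1).

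Table 1 lists what each step replaces.

**Table 1.** Ingredients of the two proofs.

| Task | Sokolov et al. (2026) | This paper |
|---|---|---|
| Use of regularity | Cited renorming lemma; cited duality of smoothness and strong convexity; three lemmas on a Huber-type potential | Expectation of the defining inequality |
| Tail bound | Cited scalar martingale inequality; tuning of the potential | Series for $\cosh$; one induction |
| Descent | Contradiction, with an optimized Young inequality | One completed square |
| Running time | Integer quotas, relaxation, rounding, and analysis of a minimizer | One count |

## 2 Related Work

**Concentration in Smooth and Regular Spaces.** The key lemma of Sokolov et al. (2026) is the i.i.d. case of Juditsky and Nemirovski (2008, Theorem 2.1(ii)), whose proof they follow. Guigues et al. (2017) streamline that argument but keep a smooth potential. The inequalities of Pinelis (1994) and Luo et al. (2026) assume that the norm itself is smooth. Applied directly to the auxiliary norm in Definition 1, they multiply the deviation term by its distortion, and so lose the additive form $\kappa+\log(T/\delta)$. From this literature we keep only the second-moment recursion of Juditsky and Nemirovski (2008, Section 2.2), which we reprove.

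**Concentration of a Norm Around Its Mean.** The idea of centering the norm of an independent sum and exposing one summand at a time is due to Yurinskii (1974). Versions for unbounded variables were given by Kontorovich (2014), Maurer and Pontil (2021), and Kroshnin and Suvorikova (2024). Our induction is a form of this method, and Kontorovich's symmetrized version is the closest to it. His theorem takes a sub-Gaussian diameter as input, which would still have to be derived from the light-tail condition. Maurer and Pontil use the entropy method, with constants larger than those needed here.

Our one-sample estimate (7) is also known as a statement. Djellout et al. (2004) obtain such estimates by symmetrization and moment expansion. The constant in (7) follows from the weighted Pinsker inequality of Bolley and Villani (2005), combined with the duality of Bobkov and Götze (1999). We reach that constant in two displays, without entropy or transport. Our contribution is this short derivation and the resulting proof of the optimization theorems.

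**SGD and Its Time Complexity.** Rennala SGD and the fixed computation model are due to Tyurin and Richtárik (2023). Bounding time by counting finished gradients appears in Tyurin (2024) and Maranjyan et al. (2025), and Appendix A.3 adapts their idea. For Euclidean SGD, Liu et al. (2023) obtain an additive dependence on $\log(1/\delta)$. Proposition 1 gives such a dependence for minibatch steepest descent in any norm.

## 3 Minibatch SGD in a General Norm

### 3.1 Update Rule and Sharp Operator

Let $s\mapsto s^\sharp\in E$ be a Borel selection from the subdifferential of $\frac12\|\cdot\|_*^2$. Starting from a fixed $x^0$, the method computes

$$
g^k=\frac1B\sum_{j=1}^B\nabla f(x^k;\xi^k_j),\qquad x^{k+1}=x^k-\frac1{2L}(g^k)^\sharp. \tag{1}
$$

The samples $\xi_j^k$ are i.i.d., and the oracle $(x,\xi)\mapsto\nabla f(x;\xi)\in E^*$ is jointly measurable.

### 3.2 Oracle Model and Regularity

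The hypotheses are those of Sokolov et al. (2026).

**Assumption 1 (Smoothness).** For some $L>0$ and all $x,y\in E$, we have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.

**Assumption 2 (Lower bound).** We have $f\ge f^{\inf}$ on $E$ for some real $f^{\inf}$.

We write $\Delta=f(x^0)-f^{\inf}$ and take $\Delta>0$, since otherwise $x^0$ is a minimizer.

**Assumption 3 (Light tails).** There is $\sigma>0$ such that, at every $x$, the error $\eta=\nabla f(x;\xi)-\nabla f(x)$ satisfies

$$
\mathbb E\,\eta=0,\qquad \mathbb E\exp\big(\|\eta\|_*^2/\sigma^2\big)\le e. \tag{2}
$$

**Definition 1 (Regularity; Juditsky and Nemirovski, 2008).** The space $E^*$ is *$\kappa$-regular* if there are $\kappa_+\in[1,\kappa]$ and a norm on $E^*$ whose square $q$ is continuously differentiable and satisfies, for all $s,v\in E^*$,

$$
q(s+v)\le q(s)+Dq(s)[v]+\kappa_+q(v),\qquad \|s\|_*^2\le q(s)\le\frac{\kappa}{\kappa_+}\|s\|_*^2. \tag{3}
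$$

From now on, $E^*$ is $\kappa$-regular.

### 3.3 Key Lemma: Mean and Fluctuations of the Minibatch Error

**Lemma 1 (Minibatch concentration).** *Let $\eta^1,\dots,\eta^B\in E^*$ be i.i.d. and satisfy (2). Put $Z=\|\eta^1+\dots+\eta^B\|_*/(\sigma\sqrt B)$. Then*

$$
\mathbb EZ\le\sqrt\kappa\qquad\text{and}\qquad \mathbb E\,e^{\theta(Z-\mathbb EZ)}\le e^{\theta^2}\quad\text{for all }\theta\in\mathbb R.
$$

*In particular, $\mathbb P\{Z\ge\sqrt\kappa+2\sqrt u\}\le e^{-u}$ for every $u\ge0$.*

**Proof idea.** Averaging the norm over some of the samples leaves a $1$-Lipschitz function of the next sample. Replacing that function by its mean costs at most a fixed factor in the exponential moment. See Appendix A.1.

### 3.4 Main Theorem: Convergence with High Probability

**Theorem 1 (Minibatch SGD under light tails).** *Let Assumptions 1–3 hold. Run (1) for $T=\lceil128L\Delta/(15\varepsilon)\rceil$ iterations with any integer*

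$$
B\ge\frac{16\sigma^2}{\varepsilon}\Big(\sqrt\kappa+2\sqrt{\log(T/\delta)}\Big)^2. \tag{4}
$$

*Then, with probability at least $1-\delta$,*

$$
\min_{0\le k<T}\|\nabla f(x^k)\|_*^2\le\frac1T\sum_{k=0}^{T-1}\|\nabla f(x^k)\|_*^2\le\varepsilon.
$$

The main theorem of Sokolov et al. (2026, Section 3.6) is the bound on the minimum, with the same stepsize and $T$, for

$$
B=\max\left\{\left\lceil\frac{16\sigma^2}{\varepsilon}\Big(\sqrt{2\kappa}+\sqrt{6\log(T/\delta)}\Big)^2\right\rceil,1\right\}. \tag{5}
$$

This value satisfies (4), so Theorem 1 contains their theorem.

**Corollary 1 (Oracle complexity).** *Let $\varepsilon\le L\Delta$, and let $B$ be either (5) or the least integer satisfying (4). The run in Theorem 1 makes*

$$
BT=\widetilde{\mathcal O}\left(\frac{L\Delta}{\varepsilon}+\frac{\kappa L\Delta\sigma^2}{\varepsilon^2}\right)
$$

*oracle calls, where $\widetilde{\mathcal O}$ hides logarithms of $T$ and $1/\delta$.*

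#### 3.4.1 The Same Argument Gives Sharper Bounds

Neither of the following observations is needed for the main theorems.

**On the role of $\kappa$.** Regularity enters only through $\mathbb EZ\le\sqrt\kappa$. Hence $\sigma\sqrt\kappa$ in (4) can be replaced by any $\mu$ such that the expected dual norm of the minibatch error is at most $\mu/\sqrt B$ at every point.

For example, take $\|\cdot\|_*=\|\cdot\|_1$ on $\mathbb R^d$ and noise with independent Rademacher coordinates. Then $\mu=\sigma=d$ is admissible, whereas $\kappa\sigma^2=d^3$. The statistical term has order $d^2$ up to logarithms. This matches the bound that Sokolov et al. (2026, Table 1) obtain through a separate Euclidean analysis.

**On the logarithm.** The descent step needs only the average squared error to be small, so the union bound can be avoided.

**Proposition 1 (Additive cost of confidence).** *Theorem 1 remains true with (4) replaced by*

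$$
B\ge\frac{16\sigma^2}{\varepsilon}\left(\sqrt\kappa+\sqrt{3+\frac{8\log(1/\delta)}{T}}\right)^2.
$$

*For $\varepsilon\le L\Delta$, the least such integer gives*

$$
BT=\mathcal O\left(\frac{L\Delta}{\varepsilon}+\frac{\kappa L\Delta\sigma^2}{\varepsilon^2}+\frac{\sigma^2\log(1/\delta)}{\varepsilon}\right).
$$

## 4 Rennala NSGD: From Iterations to Seconds

**Computation model.** There are $N$ workers. Worker $i$ spends exactly $\tau_i$ seconds on each stochastic gradient, where $0<\tau_1\le\dots\le\tau_N$. Every computation uses a new independent sample from the common distribution. Messages and server operations take no time, and simultaneous returns are handled in a fixed worker order.

**Algorithm.** At time $0$, every worker receives $x^0$ with index $0$. During iteration $k$, the server accepts a returned gradient if it carries index $k$ and discards it otherwise. On the $B$-th acceptance it performs the update (1). After handling any message, including an update that the message triggers, it sends the current iterate and index to the sender.

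### 4.1 Main Theorem: Running Time

**Theorem 2 (Wall-clock time of Rennala NSGD).** *With the assumptions and parameters of Theorem 1, the iterates of Rennala NSGD satisfy the conclusion of that theorem. The $T$ iterations take time*

$$
T_{\rm total}\le T\min_{1\le S\le N}\left(\sum_{i=1}^S\frac1{\tau_i}\right)^{-1}(B+2S). \tag{6}
$$

*In particular, for $\varepsilon$ and $B$ as in Corollary 1,*

$$
T_{\rm total}=\widetilde{\mathcal O}\left(\min_{1\le S\le N}\left(\frac1S\sum_{i=1}^S\frac1{\tau_i}\right)^{-1}\left(\frac{L\Delta}{\varepsilon}+\frac{\kappa L\Delta\sigma^2}{S\varepsilon^2}\right)\right).
$$

The last bound is the wall-clock theorem of Sokolov et al. (2026, Section 4.1). Their explicit estimate has $2B+2S$ where (6) has $B+2S$.

## 5 Conclusion

Both guarantees for Rennala NSGD follow from the definitions once the mean of the minibatch error is treated separately from its fluctuations. The geometry affects only the mean, which explains why $\kappa$ does not multiply the confidence term. Unlike the inequality of Juditsky and Nemirovski (2008), Lemma 1 does not cover general martingales. That generality is not needed here, because the samples within a minibatch are independent.

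## Appendix A: Analysis Under Light-Tailed Noise

### A.1 Proof of the Key Lemma

By scaling, assume $\sigma=1$. Write $W_n=\eta^1+\dots+\eta^n$ with $W_0=0$, and let $\eta$ be an independent copy of $\eta^1$.

**Step 1: the mean.** Jensen's inequality and (2) give $\mathbb E\|\eta\|_*^2\le1$. Fix $s$, put $v=\eta$ in (3), and take expectations. The linear term vanishes and $\kappa_+q(\eta)\le\kappa\|\eta\|_*^2$, so $\mathbb E\,q(s+\eta)\le q(s)+\kappa$. Adding the independent samples one at a time gives

$$
\mathbb E\|W_B\|_*^2\le\mathbb E\,q(W_B)\le\kappa B.
$$

Hence $\mathbb EZ\le\sqrt\kappa$.

**Step 2: one sample.** Integrating $t\le e^{t-1}$ repeatedly from $0$ gives $t^m/m!\le e^{t-1}$ for $t\ge0$ and $m\ge1$. With $t=\|\eta\|_*^2$, condition (2) yields $\mathbb E\|\eta\|_*^{2m}\le m!$. Since $\binom{2m}{m}\ge2^m$, for every real $\theta$,

$$
\mathbb E\cosh(\theta\|\eta\|_*)\le\sum_{m\ge0}\frac{m!\,\theta^{2m}}{(2m)!}\le\sum_{m\ge0}\frac{\theta^{2m}}{2^m\,m!}=e^{\theta^2/2}.
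$$

Let $h:E^*\to\mathbb R$ be $1$-Lipschitz for $\|\cdot\|_*$, and put $X=h(\eta)-h(0)$. Then

$$
\mathbb E\,e^{\theta(h(\eta)-\mathbb Eh(\eta))}
=\mathbb E e^{\theta X}\cdot e^{-\theta\mathbb EX}
\le\mathbb Ee^{\theta X}\cdot\mathbb Ee^{-\theta X}
\le\big(\mathbb E\cosh(\theta X)\big)^2\le e^{\theta^2}. \tag{7}
$$

The three inequalities use, in order, Jensen's inequality, $ab\le\big(\frac{a+b}2\big)^2$, and $|X|\le\|\eta\|_*$.

**Step 3: the whole minibatch.** The function $h_n(s)=\mathbb E\|s+W_n\|_*$ is $1$-Lipschitz by the triangle inequality, and $\mathbb E\,h_n(s+\eta)=h_{n+1}(s)$. We claim that

$$
\mathbb E\,e^{\theta\|s+W_n\|_*}\le e^{\theta h_n(s)+n\theta^2}\qquad\text{for all }s\in E^*.
$$

For $n=0$ this is an equality. To pass from $n$ to $n+1$, condition on the last sample, use the claim at the point $s+\eta^{n+1}$, and apply (7) to $h_n(s+\cdot)$:

$$
\mathbb E\,e^{\theta\|s+W_{n+1}\|_*}\le\mathbb E\,e^{\theta h_n(s+\eta)+n\theta^2}\le e^{\theta h_{n+1}(s)+(n+1)\theta^2}.
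$$

Now take $s=0$ and $n=B$, and replace $\theta$ by $\theta/\sqrt B$. This gives $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2}$. Finally, Step 1 and Markov's inequality with $\theta=\sqrt u$ give $\mathbb P\{Z\ge\sqrt\kappa+2\sqrt u\}\le e^{u-2u}=e^{-u}$. ∎

### A.2 Proof of the Convergence Theorem

Write $a_k=\|g^k\|_*$ and $b_k=\|g^k-\nabla f(x^k)\|_*$.

**Step 1: deterministic descent.** By the definition of a subgradient, $t\langle v,s^\sharp\rangle\le\frac12\|s+tv\|_*^2-\frac12\|s\|_*^2$. Divide by $t$ and let $t\downarrow0$. For arbitrary $v$, the triangle inequality gives $\langle v,s^\sharp\rangle\le\|s\|_*\|v\|_*$, so $\|s^\sharp\|\le\|s\|_*$. For $v=-s$, we get $\langle s,s^\sharp\rangle\ge\|s\|_*^2$. Consequently,

$$
\|(g^k)^\sharp\|\le a_k,\qquad\langle\nabla f(x^k),(g^k)^\sharp\rangle\ge a_k^2-a_kb_k.
$$

Integrating Assumption 1 along a segment gives $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. For the step (1), this yields

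$$
8L\big(f(x^k)-f(x^{k+1})\big)\ge3a_k^2-4a_kb_k=\tfrac74(a_k+b_k)^2-13b_k^2+\tfrac54(a_k-3b_k)^2.
$$

Drop the last square, use $a_k+b_k\ge\|\nabla f(x^k)\|_*$, and sum over $k$. By Assumption 2, every trajectory satisfies

$$
\frac74\cdot\frac1T\sum_{k<T}\|\nabla f(x^k)\|_*^2\le\frac{8L\Delta}T+\frac{13}T\sum_{k<T}b_k^2. \tag{8}
$$

**Step 2: the errors are small.** Condition on the minibatches before iteration $k$. Then $x^k$ is fixed, and the $B$ new oracle errors are i.i.d. and satisfy (2). Lemma 1 therefore applies to $Z_k=\sqrt B\,b_k/\sigma$. With $u=\log(T/\delta)$, condition (4) gives $\mathbb P\{b_k>\sqrt\varepsilon/4\}\le\delta/T$.

By the union bound, with probability at least $1-\delta$ we have $b_k^2\le\varepsilon/16$ for all $k<T$. The choice of $T$ gives $8L\Delta/T\le15\varepsilon/16$. On this event, the right side of (8) is at most $\frac{15}{16}\varepsilon+\frac{13}{16}\varepsilon=\frac74\varepsilon$. This proves Theorem 1. ∎

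**Proof of Corollary 1.** Since $\varepsilon\le L\Delta$, we have $T=\mathcal O(L\Delta/\varepsilon)$. Both choices of $B$ are $\mathcal O\big(1+\sigma^2(\kappa+\log(T/\delta))/\varepsilon\big)$. Multiply these bounds and use $\kappa\ge1$. ∎

### A.3 Proof of the Wall-Clock Theorem

Workers never wait, so the $m$-th computation of worker $i$ occupies the time interval $[(m-1)\tau_i,m\tau_i]$.

**Step 1: the length of an iteration.** Suppose that iteration $k$ is in progress throughout an open interval of length $t$. This interval contains at least $t/\tau_i-1$ multiples of $\tau_i$, and hence at least $t/\tau_i-2$ entire computations of worker $i$. Each of them starts and ends while the index is $k$, so each is accepted. The iteration accepts at most $B$ gradients. Thus, for every $S$,

$$
\sum_{i=1}^S\left(\frac t{\tau_i}-2\right)\le B,\qquad\text{that is,}\qquad t\le\left(\sum_{i=1}^S\frac1{\tau_i}\right)^{-1}(B+2S).
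$$

Summing over the $T$ iterations proves (6). The asymptotic bound follows from $T(B+2S)=S(2T+BT/S)$ and Corollary 1.

**Step 2: the law of the iterates.** Acceptance depends on times, indices, and the fixed worker order, and never on gradient values. The set $J_k$ of computations $(i,m)$ accepted in iteration $k$ is therefore deterministic. The sets $J_k$ are disjoint and have $B$ elements each, so their samples form independent i.i.d. minibatches. Every computation in $J_k$ is performed at $x^k$. Hence the iterates have exactly the law of (1), and Theorem 1 applies. ∎

### A.4 Proof of Proposition 1

Let $\mathbb E_k$ denote expectation given the minibatches before iteration $k$. With $Z_k$ as in Appendix A.2, put $Y_k=Z_k-\mathbb E_kZ_k$. We use the standard Gaussian linearization of a square. For an independent $\omega\sim\mathcal N(0,1)$, Lemma 1 gives

$$
\mathbb E_k\,e^{Y_k^2/8}=\mathbb E_\omega\mathbb E_k\,e^{\omega Y_k/2}\le\mathbb E_\omega\,e^{\omega^2/4}=\sqrt2.
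$$

Successive conditioning yields $\mathbb E\exp\big(\frac18\sum_{k<T}Y_k^2\big)\le2^{T/2}$. By Markov's inequality and $4\log2<3$, with probability at least $1-\delta$,

$$
\frac1T\sum_{k<T}Y_k^2\le3+\frac{8\log(1/\delta)}T.
$$

Since $0\le Z_k\le\sqrt\kappa+|Y_k|$, the triangle inequality in $\mathbb R^T$ shows that, on this event,

$$
\left(\frac1T\sum_{k<T}b_k^2\right)^{1/2}\le\frac\sigma{\sqrt B}\left(\sqrt\kappa+\sqrt{3+\frac{8\log(1/\delta)}T}\right)\le\frac{\sqrt\varepsilon}4.
$$

Inequality (8) now gives the conclusion of Theorem 1 as before. The least admissible $B$ satisfies $BT=\mathcal O\big(T+\kappa\sigma^2T/\varepsilon+\sigma^2\log(1/\delta)/\varepsilon\big)$, and $T=\mathcal O(L\Delta/\varepsilon)$ gives the stated complexity. ∎
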